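# A short proof of polynomial convergence of the short-step and predictor-corrector algorithms for the second-order cone program with MZ-family directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya proved that the short-step and predictor-corrector algorithms for second-order cone programming reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations, whichever directions of the Monteiro-Zhang (MZ) family they use. Here $n$ is the number of cones, the constraint matrix has full row rank, and the starting point is strictly feasible and lies in a narrow 2-norm neighborhood of the central path. We give a short, self-contained proof of this theorem for a range of parameters that contains theirs. The Jordan product of two vectors is placed in a matrix on which scalings act by similarity. The Newton equation then provides a null vector of a sum of two such matrices, and the critical first-order error term can be read off from it.

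**Key words.** second-order cone programming – interior-point methods – path-following methods – Monteiro-Zhang family – polynomial complexity

## 1. Introduction

A second-order cone program (SOCP) has a linear objective, linear equality constraints, and variables restricted to a product of $n$ second-order cones. This paper concerns two primal-dual algorithms for SOCP that originate in linear programming (LP): the short-step method of Kojima et al. [6] and Monteiro and Adler [9], and the predictor-corrector method of Mizuno et al. [7]. Their search directions are taken from the Monteiro-Zhang (MZ) family, which was first defined for semidefinite programming (SDP) (see [12, 17]).

Nesterov and Todd [13] obtained an $O(\sqrt n\log\varepsilon^{-1})$ iteration bound for one member of this family, the NT direction. Tsuchiya [16] analyzed the NT and HRVW/KSH/M directions in the Jordan algebra of the cone. Adler and Alizadeh [1] proposed the SOCP version of the pure Newton direction of Alizadeh, Haeberly and Overton (AHO) [2].

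Monteiro [8] treated the whole family for SDP, and Monteiro and Tsuchiya [10] did so for SOCP. Schmieta and Alizadeh [15] gave a second proof, which also covers other cones. They embed the Jordan algebra in a Clifford algebra and carry out Monteiro's analysis there. These are the two proofs for the whole family that we know of. Recent work on inexact and quantum algorithms [3, 5] builds on [10].

In this paper we give a shorter proof of the theorem of [10]. Assume that the constraint matrix has full row rank and that the starting point lies in a 2-norm neighborhood of the central path with a suitably small constant opening. We show that both algorithms are well defined and stop after $O(\sqrt n\log\varepsilon^{-1})$ iterations, even if a different member of the family is used at each step (Corollary 1 and Theorem 3). Every choice of parameters allowed in [10] is covered, and the predictor-corrector opening may be $1/16$ in place of $1/30$.

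The obstacle in any such proof is an error term in the centrality of the new point that is linear in the step-size. In [10] it is controlled by computing in closed form a product $T_xX^{-1}ST_x$ of four structured matrices. That computation is part of a chain of ten lemmas, which draws on further results of [16] and is followed by a reduction of the family to the AHO direction. We use instead one identity, with a two-line proof: a certain matrix $M(p,q)$, of the same order as the cone, changes by a similarity when $(p,q)$ is scaled (Lemma 1). The trace of its square bounds the centrality measure (Lemma 2), and a null vector gives the error term exactly, for all members of the family at once (Lemma 3). The rest is essentially the LP argument. No arrow matrix is inverted, no embedding in a larger algebra is needed, and no result on interior-point methods or Jordan algebras is quoted in the proofs.

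Several ingredients are borrowed. The plan of scaling the primal iterate to the unit element and expanding the new product in the step-size is that of [8, 10]. The inequality of Lemma 2 is due to Tsuchiya [16] (see also Lemma 9 of [10]). Up to a multiple of the identity, $M(p,q)$ is the classical box operator $p\,\square\,q$ of Jordan theory (see [4, 14]), whose behavior under scalings is well known. The use of similarity is modeled on [8], where the symmetric part of a matrix similar to a skew-symmetric one is bounded by its skew-symmetric part. Our contribution is the observation that $M(p,q)$ can take the place of the matrix product of SDP, together with the null vector argument of Lemma 3.

Section 2 sets up the problem, the neighborhoods and the directions. Section 3 proves that the directions exist near the central path and estimates one step. Section 4 derives the iteration bounds, and Sect. 5 comments on particular members of the family.

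### 1.1. Notation and terminology

Fix positive integers $k_1,\dots,k_n$ with sum $K$. A vector $x\in\Re^K$ consists of blocks $x_i=(x_{i0},\bar x_i)\in\Re\times\Re^{k_i-1}$. When an argument concerns a single block, we drop the index $i$ and write $x=(x_0,\bar x)$. For a block of any size we put
$$J\equiv\operatorname{diag}(1,-1,\dots,-1),\qquad \det x\equiv x^TJx=x_0^2-\|\bar x\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. For vectors $p,q$ of equal length, $p\wedge q$ is the skew-symmetric matrix $pq^T-qp^T$.

## 2. The second-order cone program and preliminaries

This section gives the definitions of [10] and verifies the few elementary facts about them that we need.

### 2.1. The primal and dual programs

Let $\mathcal K\equiv\{x\in\Re^K: x_{i0}\ge\|\bar x_i\|,\ i=1,\dots,n\}$, and let $\mathcal K^0$ be its interior. Given $A\in\Re^{m\times K}$, $b\in\Re^m$ and $c\in\Re^K$, we consider
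$$\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad\quad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$
A feasible triple $(x,s,y)$ is *strictly feasible* if $x,s\in\mathcal K^0$. The standing assumptions are:

**A1)** a strictly feasible triple exists;

**A2)** $A$ has full row rank.

The duality gap of a feasible triple is $c^Tx-b^Ty=x^Ts\ge0$. We write $\mu(x,s)\equiv x^Ts/n$, which is positive on $\mathcal K^0\times\mathcal K^0$.

### 2.2. Jordan product and norms

The Jordan product and its unit are defined blockwise by
$$(p\circ q)_i\equiv(p_i^Tq_i,\ p_{i0}\bar q_i+q_{i0}\bar p_i),\qquad e_i\equiv(1,0,\dots,0).$$
The product is bilinear and commutative, and $e^T(p\circ q)=p^Tq$. Matrix-vector products are evaluated before $\circ$. We use the norms
$$\|p\|_F\equiv\sqrt2\,\|p\|,\qquad\|p\|_\infty\equiv\max_i\,(|p_{i0}|+\|\bar p_i\|).$$
These are the 2-norm and the $\infty$-norm of the list of $2n$ eigenvalues $p_{i0}\pm\|\bar p_i\|$ of $p$. They satisfy
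$$\|p\|_\infty\le\|p\|_F,\qquad\|p\circ q\|_F\le\|p\|_\infty\|q\|_F,\tag{1}$$
$$\|p\|_\infty<\nu\ \Longrightarrow\ \nu e+p\in\mathcal K^0.\tag{2}$$
For the product inequality, note that on one block $p\circ q=p_0q+(\bar p^T\bar q,\ q_0\bar p)$, and the last vector has norm at most $\|\bar p\|\|q\|$. The other two assertions are immediate.

### 2.3. Scalings, neighborhoods and search directions

Let $\mathcal G$ be the group of block diagonal matrices $G=\operatorname{diag}(G_1,\dots,G_n)$ such that $G_i^TJG_i=\lambda_iJ$ for some $\lambda_i>0$. It is closed under transposition, because $G_i^T=\lambda_iJG_i^{-1}J$. (In [10] the top left entry of each $G_i$ must also be positive. We do not need this restriction.)

For $x\in\mathcal K^0$, the symmetric block diagonal matrix $T_x$ of [10, 16] is given on each block by
$$T_x\equiv\frac{pp^T}{p_0}-\beta J,\qquad\text{where }\ \beta\equiv\sqrt{\det x},\quad p\equiv x+\beta e.\tag{3}$$
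Since $p^Te=p_0$ and $p^TJp=2\beta p_0$, multiplying out gives, on each block,
$$T_xe=x,\qquad T_xJT_x=(\det x)J.\tag{4}$$
Thus $T_x\in\mathcal G$. Each block of $T_x$ permutes the two connected components of $\{q:\det q>0\}$, which are the open cone and its negative. As $T_xe=x$, it follows that $T_x(\mathcal K^0)=\mathcal K^0$.

The central path consists of the strictly feasible triples with $x\circ s=\nu e$ for some $\nu>0$. The centrality measure and the neighborhood with opening $\gamma$ are
$$d_2(x,s)\equiv\|T_xs-\mu(x,s)e\|_F,$$
$$\mathcal N_2(\gamma)\equiv\{(x,s,y)\text{ strictly feasible}: d_2(x,s)\le\gamma\mu(x,s)\}.$$

Let $(x,s,y)\in\mathcal K^0\times\mathcal K^0\times\Re^m$ and $\mu=\mu(x,s)$. The *MZ direction* at this point, with scaling $G\in\mathcal G$ and centrality parameter $\sigma\in\Re$, solves
$$G^T\Delta x\circ G^{-1}s+G^Tx\circ G^{-1}\Delta s=\sigma\mu e-G^Tx\circ G^{-1}s,\tag{5a}$$
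$$A^T\Delta y+\Delta s=c-s-A^Ty,\tag{5b}$$
$$A\Delta x=b-Ax.\tag{5c}$$
This is system (39) of [10].

## 3. Technical results

Lemma 1 is the similarity identity, and Lemmas 2 and 3 are its two consequences. Lemma 4 and Theorem 1 bound the direction and show that it exists. Lemma 5 is the one-step estimate used in Sect. 4.

For two blocks $p,q$ of the same size, define
$$M(p,q)\equiv pq^T-Jqp^TJ=\begin{pmatrix}0&\bar z^T\\ \bar z&\bar p\wedge\bar q\end{pmatrix},\qquad\text{where } z=p\circ q.\tag{6}$$

**Lemma 1.** *If $H^TJH=\lambda J$ with $\lambda>0$, then $M(Hp,H^{-T}q)=H\,M(p,q)\,H^{-1}$.*

*Proof.* We have $H^TJ=\lambda JH^{-1}$ and, taking inverses, $JH^{-T}=\lambda^{-1}HJ$. Hence
$$M(Hp,H^{-T}q)=Hpq^TH^{-1}-(JH^{-T})\,qp^T(H^TJ)=H(pq^T-Jqp^TJ)H^{-1}.\qquad\square$$

**Lemma 2.** *For $x,s\in\mathcal K^0$ and $H\in\mathcal G$, we have $d_2(x,s)\le\|Hx\circ H^{-T}s-\mu(x,s)e\|_F$.*

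*Proof.* Put $w=T_xs$ and $z=Hx\circ H^{-T}s$, and fix a block. Since $w_0=x^Ts=z_0$, it suffices to show that $\|\bar w\|\le\|\bar z\|$. By Lemma 1, the matrices $M(e,w)=M(T_x^{-1}x,T_xs)$ and $M(Hx,H^{-T}s)$ are both similar to $M(x,s)$, so their squares have the same trace. By (6), this reads
$$2\|\bar w\|^2=2\|\bar z\|^2+\operatorname{tr}(B^2)$$
with $B$ skew-symmetric. Finally, $\operatorname{tr}(B^2)=-\operatorname{tr}(B^TB)\le0$. $\square$

The next lemma is the main step. It bounds the error made by erasing the scaling from a Newton equation, and the bound does not depend on the scaling.

**Lemma 3.** *Let $H\in\mathcal G$, $u,w,z\in\Re^K$ and $t\in\Re$ satisfy*
$$Hu\circ H^{-T}w+He\circ H^{-T}z=te.\tag{7}$$
*Then $f\equiv u\circ w+z-te$ satisfies $\|f_i\|\le\|\bar u_i\|\,\|\bar w_i\|$ and $f_{i0}=0$ for every $i$.*

*Proof.* Fix a block. The leading coordinate of (7) is $u^Tw+z_0=t$, so $f_0=0$. By (6),
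$$N\equiv M(u,w)+M(e,z)=\begin{pmatrix}0&\bar f^T\\ \bar f&\bar u\wedge\bar w\end{pmatrix}.$$
By Lemma 1, $HNH^{-1}=M(Hu,H^{-T}w)+M(He,H^{-T}z)$. The first column of this matrix vanishes, by (6) and (7). Hence $Ng=0$ for $g\equiv H^{-1}e$. Since $g^TJg$ is a positive multiple of $e^TJe=1$, we have $\|\bar g\|<|g_0|$. The lower part of $Ng=0$ therefore gives
$$\bar f=(\bar u\wedge\bar w)\,h,\qquad\text{where } h\equiv-\bar g/g_0,\quad\|h\|<1.\tag{8}$$
Let $p$ be the component of $\bar u$ orthogonal to $\bar w$. Then $\bar u\wedge\bar w=p\wedge\bar w$, and Bessel's inequality yields
$$\|\bar f\|^2=\|p\|^2(\bar w^Th)^2+\|\bar w\|^2(p^Th)^2\le\|p\|^2\|\bar w\|^2\|h\|^2\le\|\bar u\|^2\|\bar w\|^2.\qquad\square$$

We now scale $x$ to $e$, and write
$$w\equiv T_xs,\qquad u\equiv T_x^{-1}\Delta x,\qquad v\equiv T_x\Delta s.\tag{9}$$
The factor $\eta$ below lets us treat (5a) and its homogeneous version together.

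**Lemma 4.** *Let $G\in\mathcal G$, and let $x,s\in\mathcal K^0$ satisfy $\|w-\nu e\|_\infty\le\gamma\nu$ with $\nu>0$ and $\gamma\in(0,1/2)$. Suppose that $\Delta x^T\Delta s=0$ and that (5a) holds with its right-hand side multiplied by $\eta\in\{0,1\}$. Then*
$$u\circ w+v=\eta(\sigma\mu e-w)+f,\qquad\text{where } e^Tf=0,\quad\|f\|_F\le\gamma\nu\|u\|_F,\tag{10}$$
*and*
$$\rho\equiv\left(\nu^2\|u\|_F^2+\|v\|_F^2\right)^{1/2}\le\frac{\eta\,\|\sigma\mu e-w\|_F}{1-2\gamma}.\tag{11}$$

*Proof.* Let $H=G^TT_x\in\mathcal G$. Then $G^Tx=He$, $G^T\Delta x=Hu$, $G^{-1}s=H^{-T}w$ and $G^{-1}\Delta s=H^{-T}v$. The assumed equation is thus (7) with $z=v+\eta w$ and $t=\eta\sigma\mu$. As $\|\bar w_i\|\le\gamma\nu$ for all $i$, Lemma 3 gives (10). Using $u^Tv=0$, (10) and (1), we get
$$\rho=\|\nu u+v\|_F=\|\eta(\sigma\mu e-w)+f-(w-\nu e)\circ u\|_F\le\eta\|\sigma\mu e-w\|_F+2\gamma\nu\|u\|_F.$$
Since $\nu\|u\|_F\le\rho$, this proves (11). $\square$

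**Theorem 1.** *Let $(x,s,y)\in\mathcal K^0\times\mathcal K^0\times\Re^m$ satisfy $\|T_xs-\nu e\|_\infty\le\gamma\nu$ with $\nu>0$ and $\gamma\in(0,1/2)$. Then (5) has a unique solution for every $G\in\mathcal G$ and $\sigma\in\Re$.*

*Proof.* The system is square, so it suffices to show that its homogeneous version has only the zero solution. For any solution of that version, $\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=0$. Lemma 4 with $\eta=0$ gives $\Delta x=\Delta s=0$. Then $A^T\Delta y=0$, and $\Delta y=0$ by A2. $\square$

This contains Theorem 1 and Corollary 2 of [10], which assume $\gamma<1/3$. For the AHO direction in SDP, the opening $1/2$ appears in [11].

Write $(x(\alpha),s(\alpha),y(\alpha))\equiv(x,s,y)+\alpha(\Delta x,\Delta s,\Delta y)$ and $\mu(\alpha)\equiv\mu(x(\alpha),s(\alpha))$.

**Lemma 5.** *Let $(x,s,y)\in\mathcal N_2(\gamma)$ with $\gamma\in(0,1/2)$, let $G\in\mathcal G$ and $\sigma\in[0,1]$, and put*
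$$\theta\equiv\frac{\left[\gamma^2+2n(1-\sigma)^2\right]^{1/2}}{1-2\gamma}.$$
*Then (5) has a unique solution, and for every $\alpha\in[0,1]$:*

*a) $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$;*

*b) if $\alpha\theta\le1/2$, then $(x(\alpha),s(\alpha),y(\alpha))$ is strictly feasible and*
$$d_2(x(\alpha),s(\alpha))\le\left[(1-\alpha)\gamma+\gamma\,\alpha\theta+\tfrac12(\alpha\theta)^2\right]\mu.\tag{12}$$

*Proof.* Put $r=w-\mu e$. Then $\|r\|_\infty\le\|r\|_F\le\gamma\mu$, so Theorem 1 applies with $\nu=\mu$. The right-hand sides of (5b) and (5c) vanish, whence $u^Tv=\Delta x^T\Delta s=0$. Also $e^Tr=x^Ts-n\mu=0$, so that
$$\|\sigma\mu e-w\|_F^2=\|r\|_F^2+2n(1-\sigma)^2\mu^2.$$
Lemma 4 with $\nu=\mu$ and $\eta=1$ now gives $\mu^2\|u\|_F^2+\|v\|_F^2\le\theta^2\mu^2$. Together with (10) and (1), this implies
$$\|u\|_F\le\theta,\qquad\|v\|_F\le\theta\mu,\qquad\|f\|_F\le\gamma\theta\mu,\qquad\|u\circ v\|_F\le\|u\|_F\|v\|_F\le\tfrac12\theta^2\mu.\tag{13}$$
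We have $T_x^{-1}x(\alpha)=e+\alpha u$ and $T_xs(\alpha)=w+\alpha v$. By (10), their product is
$$(e+\alpha u)\circ(w+\alpha v)=(1-\alpha+\alpha\sigma)\mu e+(1-\alpha)r+\alpha f+\alpha^2\,u\circ v.\tag{14}$$
The last three terms are orthogonal to $e$, so the inner product of (14) with $e$ gives a).

Let $\alpha\theta\le1/2$. Then $\|\alpha u\|_\infty\le1/2$ and $\|r+\alpha v\|_\infty\le(\gamma+1/2)\mu<\mu$. By (2), both $e+\alpha u$ and $w+\alpha v$ lie in $\mathcal K^0$, and hence so do $x(\alpha)$ and $s(\alpha)$. The linear constraints are preserved by (5b) and (5c). Finally, Lemma 2 at $(x(\alpha),s(\alpha))$ with $H=T_x^{-1}$, combined with (14) and a), gives
$$d_2(x(\alpha),s(\alpha))\le\|(1-\alpha)r+\alpha f+\alpha^2\,u\circ v\|_F,$$
and (12) follows from (13). $\square$

## 4. Algorithms and polynomial convergence

We now apply Lemma 5 to the two algorithms of [10]. In both, the scaling $G\in\mathcal G$ may be chosen freely each time (5) is solved.

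### 4.1. Short-step path-following algorithm

**Algorithm-I:**

> Fix $\varepsilon\in(0,1)$ and constants $\gamma\in(0,1/2)$, $\delta\in(0,1)$ for which (16) below holds. Start from $(x^0,s^0,y^0)\in\mathcal N_2(\gamma)$ with $k=0$.
>
> **While** $\mu(x^k,s^k)>\varepsilon\mu(x^0,s^0)$ **do**
>
> 1. Pick $G\in\mathcal G$ and solve (5) at $(x^k,s^k,y^k)$ with $\sigma=1-\delta/\sqrt{2n}$.
> 2. Take the full step to obtain $(x^{k+1},s^{k+1},y^{k+1})$, and replace $k$ by $k+1$.
>
> **End**

The next theorem describes a full step. Its case $\delta=0$ will also serve for the corrector step.

**Theorem 2.** *Let $\gamma\in(0,1/2)$, $\delta\in[0,1)$ and $\sigma=1-\delta/\sqrt{2n}$ satisfy*
$$\Gamma\equiv\frac{2(\gamma^2+\delta^2)}{\sigma(1-2\gamma)^2}\le\frac12.\tag{15}$$
*If $(x,s,y)\in\mathcal N_2(\gamma)$ and $G\in\mathcal G$, then the solution of (5) satisfies $(x(1),s(1),y(1))\in\mathcal N_2(\Gamma)$ and $\mu(1)=\sigma\mu$.*

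*Proof.* In Lemma 5 we have $\theta^2=\sigma\Gamma/2\le1/4$ and $\gamma\le\theta$. Taking $\alpha=1$, we find that the new point is strictly feasible, that $\mu(1)=\sigma\mu$, and that
$$d_2(x(1),s(1))\le(\gamma\theta+\theta^2/2)\mu\le2\theta^2\mu=\Gamma\mu(1).\qquad\square$$

**Corollary 1.** *Let $\gamma\in(0,1/2)$ and $\delta\in(0,1)$ satisfy*
$$\frac{2(\gamma^2+\delta^2)}{(1-2\gamma)^2}\le\left(1-\frac{\delta}{\sqrt{2n}}\right)\gamma.\tag{16}$$
*Then, for any choice of scalings, Algorithm-I is well defined, its iterates lie in $\mathcal N_2(\gamma)$, and $\mu(x^k,s^k)=(1-\delta/\sqrt{2n})^k\mu(x^0,s^0)$. It stops after at most $\lceil\delta^{-1}\sqrt{2n}\,\log\varepsilon^{-1}\rceil$ iterations.*

*Proof.* Condition (16) says that $\Gamma\le\gamma$, so Theorem 2 applies inductively. The iteration bound follows from $1-t\le\exp(-t)$. $\square$

For example, $\gamma=\delta=1/8$ satisfies (16) for every $n$. Theorem 2 and Corollary 1 of [10] assume $\gamma<1/3$ and use $\Gamma'\equiv4(\gamma^2+\delta^2)/[\sigma(1-3\gamma)^2]$ in place of $\Gamma$, under the hypotheses $\Gamma'<1$ and $\Gamma'\le\gamma$, respectively. Since $\Gamma\le\Gamma'/2$, both follow from the statements above.

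### 4.2. Predictor-corrector algorithm

**Algorithm-II:**

> Fix $\varepsilon\in(0,1)$ and a constant $\tau\in(0,1/16]$. Start from $(x^0,s^0,y^0)\in\mathcal N_2(\tau)$ with $k=0$.
>
> **While** $\mu(x^k,s^k)>\varepsilon\mu(x^0,s^0)$ **do**
>
> 1. Pick $G\in\mathcal G$ and solve (5) at $(x^k,s^k,y^k)$ with $\sigma=0$.
> 2. Let $\alpha_k$ be the supremum of those $\alpha\in[0,1]$ for which all steps of size at most $\alpha$ end in $\mathcal N_2(2\tau)$. Take the step of size $\alpha_k$ to obtain $(\hat x^k,\hat s^k,\hat y^k)$. If $\alpha_k=1$, return this point and stop.
> 3. Pick $G\in\mathcal G$ and solve (5) at $(\hat x^k,\hat s^k,\hat y^k)$ with $\sigma=1$.
> 4. Take the full step to obtain $(x^{k+1},s^{k+1},y^{k+1})$, and replace $k$ by $k+1$.
>
> **End**

In [10], $\alpha_k$ is written as a maximum. We show below that the supremum is attained unless the predictor step reaches an optimal solution.

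**Theorem 3.** *Let $\tau\in(0,1/16]$. For any choice of scalings, Algorithm-II is well defined and has the following properties:*

*a) at every iteration, $(x^k,s^k,y^k)\in\mathcal N_2(\tau)$ and $\alpha_k\ge\sqrt{\tau/(3n)}$;*

*b) if $\alpha_k=1$, then $(\hat x^k,\hat s^k,\hat y^k)$ is optimal; otherwise it lies in $\mathcal N_2(2\tau)$, the next iterate lies in $\mathcal N_2(\tau)$, and*
$$\mu(x^{k+1},s^{k+1})=\mu(\hat x^k,\hat s^k)=(1-\alpha_k)\mu(x^k,s^k);$$

*c) it stops after at most $\lceil\sqrt{3n/\tau}\,\log\varepsilon^{-1}\rceil$ iterations.*

*Proof.* Suppose inductively that $(x^k,s^k,y^k)\in\mathcal N_2(\tau)$, and apply Lemma 5 with $\gamma=\tau$ and $\sigma=0$. Then $\mu(\alpha)=(1-\alpha)\mu$ on $[0,1]$, and $\theta^2=(\tau^2+2n)/(1-2\tau)^2$ lies between $1$ and $3n$. For $0\le\alpha\le\sqrt{\tau/(3n)}$ we thus have $\alpha\le\alpha\theta\le\sqrt\tau\le1/4$. The step of size $\alpha$ therefore ends at a strictly feasible point with
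$$d_2(x(\alpha),s(\alpha))\le\left[(1-\alpha)\tau+\frac\tau4+\frac\tau2\right]\mu\le2\tau(1-\alpha)\mu=2\tau\mu(\alpha).$$
This proves the bound on $\alpha_k$.

The predicted point is a limit of feasible points, so it is feasible. If $\alpha_k=1$, its duality gap is zero and it is optimal. Let $\alpha_k<1$. By (4), every point of $\mathcal N_2(2\tau)$ satisfies, with $w=T_xs$,
$$\det x_i\,\det s_i=\det w_i\ge(w_{i0}-\|\bar w_i\|)^2\ge(1-2\tau)^2\mu(x,s)^2,\qquad i=1,\dots,n.$$
Letting $\alpha\uparrow\alpha_k$ and using $\mu(\alpha_k)>0$, we see that $\hat x^k,\hat s^k\in\mathcal K^0$. By continuity of $d_2$, the predicted point lies in $\mathcal N_2(2\tau)$.

For the corrector step, apply Theorem 2 with $\gamma=2\tau$ and $\delta=0$. Here $\Gamma=8\tau^2/(1-4\tau)^2\le\tau$, because $8\tau\le1/2<9/16\le(1-4\tau)^2$. Hence this step ends in $\mathcal N_2(\tau)$ and leaves $\mu$ unchanged. This completes the induction and proves a) and b). Statement c) follows from them and $1-t\le\exp(-t)$. $\square$

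Theorem 3 of [10] corresponds to the range $\tau\le1/30$.

## 5. Members of the MZ family

No restriction was placed on $G\in\mathcal G$, so the results above already include the extension to the MZ family made in Sect. 5 of [10]. As explained there, $G=I$ gives the AHO direction, while $G=T_s$ and $G=T_x^{-1}$ give the HRVW/KSH/M direction and its dual. The symmetric positive definite $G\in\mathcal G$ with $G^2x=s$ gives the NT direction.

Formula (8) shows why one analysis serves them all. After $x$ is scaled to $e$, the matrix $G$ enters each block of the Newton equation only through a vector $h$ in the open unit ball. For $G=T_x^{-1}$ we have $h=0$, and the first-order error vanishes. For $G=I$, relation (4) gives $g=T_x^{-1}e=Jx/\det x$, so that $h=\bar x/x_0$. In that case (8) becomes $\bar f=(\bar u\wedge\bar w)\bar x/x_0$, which is the error term obtained in [10] by the explicit computation in its Lemma 2.

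## References

1. Adler, I., Alizadeh, F. (1995): Primal-dual interior point algorithms for convex quadratically constrained and semidefinite optimization problems. Technical report, RUTCOR, Rutgers University
2. Alizadeh, F., Haeberly, J.-P., Overton, M. (1998): Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768
3. Augustino, B., Harkness, A., Mohammadisiahroudi, M., Nannicini, G., Terlaky, T., Zuluaga, L. (2026): Quantum interior point methods for second-order cone optimization problems. arXiv:2612.29163
4. Faraut, J., Korányi, A. (1994): Analysis on Symmetric Cones. Oxford University Press, New York
5. Kerenidis, I., Prakash, A., Szilágyi, D. (2019): Quantum algorithms for second-order cone programming and support vector machines. arXiv:1908.06720
6. Kojima, M., Mizuno, S., Yoshise, A. (1989): A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26
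7. Mizuno, S., Todd, M.J., Ye, Y. (1993): On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981
8. Monteiro, R.D.C. (1998): Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Optim. **8**, 797–812
9. Monteiro, R.D.C., Adler, I. (1989): Interior path-following primal-dual algorithms, Part I: Linear programming. Math. Program. **44**, 27–41
10. Monteiro, R.D.C., Tsuchiya, T. (2000): Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. Math. Program. **88**, 61–83
11. Monteiro, R.D.C., Zanjácomo, P. (1997): A note on the existence of the Alizadeh-Haeberly-Overton direction for semidefinite programming. Math. Program. **78**, 393–396
12. Monteiro, R.D.C., Zhang, Y. (1998): A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. **81**, 281–299
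13. Nesterov, Y.E., Todd, M.J. (1998): Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364
14. Satake, I. (1984): A formula in simple Jordan algebras. Tôhoku Math. J. **36**, 611–622
15. Schmieta, S.H., Alizadeh, F. (2001): Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones. Math. Oper. Res. **26**, 543–564
16. Tsuchiya, T. (1999): A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming. Optim. Methods Softw. **11/12**, 141–182
17. Zhang, Y. (1998): On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. SIAM J. Optim. **8**, 365–386
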